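# Sharp secant conditions for the local stability of cyclic nucleic acid feedback loops with mismatched rails

Claude

*Autonomous unpublished manuscript*

## Abstract

Nucleic acid implementations of linear controllers carry each signal on two chemical species, or rails, which annihilate each other. Unequal rates on the two rails can destabilise the network even when its linear input-output model is stable. We determine how much loop gain is safe under every such mismatch, for the mass action model of a negative feedback loop of $n\ge2$ first-order stages with positive degradation rates. Let $\Gamma$ be the product, over the stages, of the larger of the two rail gains. Without input, the positive equilibrium, when it exists, is unique and is locally exponentially stable if $\Gamma<\sec^n(\pi/n)$. This is the classical secant bound, so mismatch does not lower it. If every species may receive a constant input, the sharp bound is instead $\Gamma<\sec^{2n-1}(\pi/(2n-1))$, that of a linear loop with $2n-1$ stages. Between the two bounds there are networks whose input-output model and resting equilibrium are both stable, but which a constant input destabilises.

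## 1 Introduction

Chemical reaction networks (CRNs) can be compiled into DNA strand displacement reactions [2], and the dual-rail representation allows them to carry the signed signals needed for feedback control [3]. Each signal is the difference of two concentrations, and an annihilation reaction keeps those concentrations low. When the two rails have identical rates, the differences obey the intended linear equations.

Paulino, Foo, Kim and Bates [1] examined the nonlinear dynamics that these differences hide. They showed that feedback can create a positive equilibrium at zero input. They also gave an example in which mismatch destabilises this equilibrium while the input-output (I/O) model remains stable. Their analytical guarantees under mismatch apply when the network is already stable without annihilation, as a cascade of degrading species is. Otherwise they test the linearisation of the full network, and the structured singular value has been used to analyse particular designs numerically [4]. These tests require the equilibrium, which depends on all the uncertain rates.

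For an ordinary loop of $n$ first-order stages, no such computation is needed. The secant condition [5,6] guarantees stability for all time constants when the loop gain is below $\sec^n(\pi/n)$. It has been extended to passive and other subsystems in a cycle [7,8,10], and to cactus graphs [9]. A mismatched dual-rail loop is neither a single cycle nor a cactus: it consists of a ring of $2n$ species, crossed by $n$ annihilation links. Antithetic controllers [11], for which local [12] and global [13] stability results are known, contain just one such link.

Here we ask whether mismatched dual-rail loops have a secant condition, and what its constant is. For loops in which every species degrades, we obtain the following exact answers. All of them concern local exponential stability of the positive equilibrium.

| Largest safe bound on $\Gamma$ | No input | Arbitrary constant inputs |
|---|---|---|
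| Matched rails | $\sec^n(\pi/n)$ | $\sec^n(\pi/n)$ |
| Arbitrary mismatch | $\sec^n(\pi/n)$ (Theorem 1) | $\sec^{2n-1}\!\big(\pi/(2n-1)\big)$ (Theorem 2) |

The first row follows from the classical condition and the decomposition in [1]. To our knowledge, the second row is new. Neither mismatch nor input lowers the bound on its own, but together they almost double the effective length of the loop.

Our proofs add up angles around cycles, as in Sontag's proof of the secant condition [7]. Relating such angles and cycle lengths to eigenvalues goes back to Dmitriev and Dynkin [14] and to Kellogg and Stephens [15]. The additional task here is to control the cycles that pass through annihilation links.

### 1.1 Notation and preliminaries

We write $\jmath=\sqrt{-1}$ and identify $\mathbb C$ with the plane, with $\langle a,b\rangle=\Re(a\bar b)$. An equilibrium is called *stable* if its Jacobian is Hurwitz, and *unstable* if its Jacobian has an eigenvalue with positive real part. Set
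$$S_N=\sec^N(\pi/N),\qquad S_2=\infty .$$
For $0<h<\pi/2$, let $T=\tan h$ and $\sigma=\sigma(h)=e^{hT}\cos h>1$. The tangent at $h$ to the concave function $\log\cos$ gives
$$\cos\alpha\le\sigma e^{-T\alpha},\qquad 0\le\alpha<\pi/2. \tag{1}$$

We use three standard facts.

- A matrix $\mathbf B\ge0$ has spectral radius at least $1$ if $\mathbf v\le\mathbf{Bv}$ for some nonzero $\mathbf v\ge0$.
- It has spectral radius at most $1$ if $\mathbf v^T\mathbf B\le\mathbf v^T$ for some $\mathbf v>0$.
- If a directed graph with real edge costs has no cycle of negative cost, there are numbers $\phi_i$ with $\phi_i-\phi_j\le\operatorname{cost}(j\to i)$ on every edge.

## 2 Representation of cyclic feedback with chemical reaction networks

Consider signals $p_k=x_k^+-x_k^-$, $k=1,\dots,n$, where each drives the next and $p_n$ is subtracted at the first stage. The subtraction is implemented by letting $X_n^+$ catalyse $X_1^-$ and $X_n^-$ catalyse $X_1^+$. If we write $X_k=X_k^+$ and $X_{k+n}=X_k^-$, the catalysis reactions form one ring, indexed modulo $2n$.

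**Definition 1.** For $n\ge2$, a *dual-rail loop* consists of the reactions
$$X_i\xrightarrow{c_i}X_i+X_{i+1},\qquad X_i\xrightarrow{d_i}\emptyset,\qquad X_i+X_{i+n}\xrightarrow{\eta_i}\emptyset,\qquad \emptyset\xrightarrow{r_i}X_i ,$$
with one annihilation reaction per pair, so that $\eta_i=\eta_{i+n}$. Its mass action kinetics are
$$\dot x_i=r_i+c_{i-1}x_{i-1}-d_ix_i-\eta_ix_ix_{i+n}. \tag{2}$$
The pair $\{k,k+n\}$ is *stage* $k$. The loop is *matched* if $c_i=c_{i+n}$ and $d_i=d_{i+n}$ for all $i$, and is *at rest* if $\mathbf r=0$.

**Assumption 1.** All $c_i,d_i,\eta_i$ are positive, and the inputs $r_i\ge0$ are constant.

The inputs may represent references, disturbances or constant leaks. The two rails may differ by any factor, and annihilation need not be fast. Ideal integrators, which have $d_i=0$, are excluded.

**Definition 2.** Let $g_i=c_i/d_i$ and $\hat g_i=\max(g_i,g_{i+n})$. The *upper* and *mean* loop gains are
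$$\Gamma=\prod_{k=1}^n\hat g_k,\qquad G=\Big(\prod_{i=1}^{2n}g_i\Big)^{1/2}\le\Gamma .$$

For a matched loop, both equal the gain of the linear design.

## 3 Equilibria of the chemical reaction network

Let $\mathbf x^*>0$ be an equilibrium. Denote its annihilation fluxes by $F_i=\eta_ix_i^*x_{i+n}^*$ and its total inflows by
$$I_i=r_i+c_{i-1}x_{i-1}^*=d_ix_i^*+F_i .$$
Put
$$\rho_i=\frac{c_{i-1}x^*_{i-1}}{I_i}\in(0,1],\qquad \theta_i=\frac{F_i}{I_i}\in(0,1),\qquad \tau_i=\frac{x_i^*}{I_i}>0 .$$
In the coordinates $z_i=x_i/x_i^*$, (2) becomes
$$\tau_i\dot z_i=1-\rho_i+\rho_iz_{i-1}-z_i(1-\theta_i+\theta_iz_{i+n}). \tag{3}$$

**Proposition 1.** *If $\mathbf r=0$ and $G\le1$, the origin is globally asymptotically stable in the non-negative orthant. In every other case, (2) has exactly one nonzero equilibrium in that orthant, and this equilibrium is positive.*

**Proof.** Positivity of one species propagates around the ring. Hence nonzero solutions are positive for $t>0$, and nonzero equilibria are positive.

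Suppose $\mathbf r=0$ and $G\le1$. Choose $\mathbf v>0$ with $v_{i+1}=G^{1/n}v_i/g_i$. Then $V=\mathbf v^T\mathbf x$ satisfies $\dot V\le-\sum_i v_i\eta_ix_ix_{i+n}$, and LaSalle's principle gives the first claim.

*Existence.* Let $\Phi_i(\mathbf x)=(r_i+c_{i-1}x_{i-1})/(d_i+\eta_ix_{i+n})$. We claim that the non-negative solutions of $\mathbf x=t\Phi(\mathbf x)$, $t\in[0,1]$, are uniformly bounded for bounded $\mathbf r$. Otherwise there are limits $\bar{\mathbf x}\ne0$ of $\mathbf x/\|\mathbf x\|$ and $\bar t$ of $t$ with
$$\bar x_i\bar x_{i+n}=0,\qquad d_i\bar x_i-d_{i+n}\bar x_{i+n}=\bar t\,(c_{i-1}\bar x_{i-1}-c_{i+n-1}\bar x_{i+n-1}).$$
If $\bar t=0$, then $\bar{\mathbf x}=0$. If $\bar t>0$, then $\bar x_{i-1}>0$ implies $\bar x_i>0$, so $\bar{\mathbf x}>0$. Both are impossible.

Schaefer's fixed point theorem now gives an equilibrium, which is nonzero if $\mathbf r\ne0$. For $\mathbf r=0$ and $G>1$, take a limit of equilibria with positive inputs tending to zero. They satisfy $\prod(d_i+\eta_ix_{i+n})\ge\prod c_i>\prod d_i$, so the limit is nonzero.

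*Uniqueness.* At a positive equilibrium $\mathbf z$ of (3),
$$w_i:=1-\rho_i+\rho_iz_{i-1}=z_i(1-\theta_i+\theta_iz_{i+n}).$$
If $z_i,z_{i+n}\ge1$, then $z_{i-1}\ge w_i\ge z_i$, and likewise for $i+n$. These inequalities propagate around the ring, so they are all equalities and $\mathbf z=\mathbf 1$. The case $z_i,z_{i+n}\le1$ is the same with the inequalities reversed.

Otherwise each stage has one coordinate above $1$ and one below. There is then an $i$ with $z_i>1>z_{i-1}$, and hence $z_{i+n}<1<z_{i+n-1}$. This gives the contradiction
$$1>w_i\ge z_iz_{i+n}\ge w_{i+n}>1. \qquad\square$$

**Remark 1.** For a matched loop, the coordinates $p_k=x_k-x_{k+n}$ and $q_k=x_k+x_{k+n}$ of [1] make the Jacobian block triangular. The first block is the linear design. The second is a Metzler matrix $\mathbf M$ with
$$[\mathbf{Mq}^*]_k=-r_k-r_{k+n}+2F_k-\eta_k(q_k^*)^2<0,$$
and is therefore Hurwitz. Thus the positive equilibrium is stable exactly when the linear design is, for any constant input.

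If $d_i=1$ and $c_i=\Gamma^{1/n}$, the design has the eigenvalue $-1+\Gamma^{1/n}e^{\jmath\pi/n}$. For $n\ge3$, no bound larger than $S_n$ can therefore guarantee stability.

## 4 Stability

We argue by contradiction. Suppose the linearisation of (3) has an eigenvalue $s$ with $\Re s\ge0$. Its eigenvector $\xi\ne0$ satisfies
$$\rho_i\xi_{i-1}=(1+\tau_is)\xi_i+\theta_i\xi_{i+n}. \tag{4}$$
We take $\xi$ real if $s$ is real, and take $\Im s>0$ otherwise. The inner product with $\xi_i$ gives
$$|\xi_i|^2\le\rho_i\langle\xi_{i-1},\xi_i\rangle-\theta_i\langle\xi_{i+n},\xi_i\rangle. \tag{5}$$

### 4.1 A mode that does not decay must turn through large angles

The graph of (4) has *ring edges* $i-1\to i$ and *rungs* $i+n\to i$. Its simple cycles are of three kinds:

- the $n$ cycles formed by the two rungs of one stage;
- the *ring*, which has $2n$ ring edges;
- the *laps*, which have $n$ ring edges and use one rung in each stage of a set $K$, where $|K|$ is odd.

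Indeed, a cycle containing a ring edge goes around the stages once or twice. If it goes twice, it needs both species of every stage, on separate passes, and cannot use a rung. If it goes once, it closes only after an odd number of rungs.

Each odd set $K$ gives two laps. They are exchanged by $i\mapsto i+n$, and together they use every ring edge once. We call the ring and the laps the *long cycles*.

**Lemma 1.** *Let $\mathbf B\ge0$ be a matrix of edge weights on this graph, with $b_k=B_{k,k+n}B_{k+n,k}<1$. Write $B(C)$ for the product of the weights on a cycle $C$. If the spectral radius of $\mathbf B$ is at least $1$, then*
$$\prod_{k=1}^n(1-b_k)\le\sum_{C\ \mathrm{long}}B(C).$$
*If it is at most $1$, the reverse inequality holds.*

**Proof.** A long cycle meets every other cycle. The cycle expansion of the determinant therefore gives
$$\det(\mathbf I-\mathbf B)=\prod(1-b_k)-\sum_{C\ \mathrm{long}} B(C).$$
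This is non-negative when the spectral radius is at most $1$.

For the other claim, multiply the ring edge weights by $t\in[0,1]$. The spectral radius is below $1$ at $t=0$, so it equals $1$ for some $t\le1$. The determinant vanishes at that $t$, and the sum is non-decreasing in $t$. $\square$

Give the ring edge into $i$ the angle $\alpha_i$ between $\xi_{i-1}$ and $\xi_i$. Give both rungs of its stage the angle $\psi_i=\psi_{i+n}$ between $-\xi_{i+n}$ and $\xi_i$. An angle is set to $\infty$ if it is not acute or if one of the two vectors vanishes. We use the conventions $\cos\infty=0$ and $\sin^2\infty=1$, under which (1) remains true. By (5),
$$|\xi_i|\le\rho_i\cos\alpha_i\,|\xi_{i-1}|+\theta_i\cos\psi_i\,|\xi_{i+n}|. \tag{6}$$

**Lemma 2.** *The angles on any lap sum to at least $\pi$. The angles on the ring sum to at least $2\pi$.*

**Proof.** We may assume that the angles concerned are finite. Follow a lap, changing the sign of the vector at each rung. We end at the negative of the starting vector, so the first claim is the triangle inequality for angles.

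Suppose $\sum\alpha_i<2\pi$. If $s$ is real, all $\xi_i$ have the same sign, say positive. Then (4) gives $\xi_{i-1}>\xi_i$ for every $i$, which is impossible.

If $\Im s>0$, choose arguments of the $\xi_i$ with increments $\pm\alpha_i$. Their total variation is below $2\pi$, so they close up around the ring and have range below $\pi$. Rotate $\xi$ so that the smallest argument is $0$, attained at $\xi_{i-1}$. Then
$$\arg\xi_i\in[0,\pi/2),\qquad \arg(1+\tau_is)\in(0,\pi/2),\qquad \Im\xi_{i+n}\ge0 .$$
The right side of (4) has positive imaginary part, while the left side is real. $\square$

### 4.2 At rest, mismatch does not lower the secant bound

**Theorem 1.** *Under Assumption 1, let $\mathbf r=0$ and $G>1$. The positive equilibrium is stable under either of the following conditions:*

*(a) $\Gamma<S_n$, which always holds for $n=2$;*

*(b) $n\ge4$ and $G^{\sigma(\pi/n)}<S_n$.*

*For $n\ge3$, the constant $S_n$ in (a) cannot be increased.*

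**Proof.** Sharpness was shown in Remark 1. We first relate the gains to the equilibrium. Put $y_i=d_ix_i^*$. At rest, $\rho_i=1$ and $I_i=g_{i-1}y_{i-1}=y_i+F_i$. Since $F_k=F_{k+n}$,
$$1-\max(\theta_k,\theta_{k+n})=\frac{\min(y_k,y_{k+n})}{\min(I_k,I_{k+n})}\ge\frac{\min(y_k,y_{k+n})}{\hat g_{k-1}\min(y_{k-1},y_{k+n-1})}.$$
Also $1-\theta_i=y_i/(g_{i-1}y_{i-1})$. Both products telescope, giving
$$\prod_{k=1}^n\big(1-\max(\theta_k,\theta_{k+n})\big)\ge\Gamma^{-1},\qquad \prod_{i=1}^{2n}(1-\theta_i)=G^{-2}. \tag{7}$$

The cases $n=2,3$ are proved in Appendix A. Let $n\ge4$ and $h=\pi/n$, so that $T\le1$.

Delete the edges with infinite angle. Give the remaining ring edges cost $\alpha_i-h$, and the remaining rungs cost $\psi_i$. By Lemma 2, no cycle has negative cost. There are therefore numbers $\phi_i$ with
$$\phi_i-\phi_{i-1}\le\alpha_i-h,\qquad |\phi_i-\phi_{i+n}|\le\psi_i .$$
Set $Y_i=e^{T\phi_i}|\xi_i|$ and $\mu_i=e^{T(\phi_i-\phi_{i+n})}\cos\psi_i$. From (1) and (6),
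$$Y_i\le\cos h\;Y_{i-1}+\mu_i\theta_iY_{i+n}. \tag{8}$$
Moreover, $\mu_i\le\sigma$. When $\psi_i$ is finite, $T\le1$ gives
$$\mu_i+\mu_{i+n}\le2\cos\psi_i\cosh\psi_i\le2 ,$$
and when it is infinite both terms vanish.

Let $\mathbf Y_k=(Y_k,Y_{k+n})$. Multiply (8) by $Y_i$, add over stage $k$, and apply the Cauchy–Schwarz inequality. This yields
$$m_k\|\mathbf Y_k\|_2\le\cos h\,\|\mathbf Y_{k-1}\|_2,\qquad m_k=1-\tfrac12(\mu_k\theta_k+\mu_{k+n}\theta_{k+n})>0 .$$
No $\mathbf Y_k$ vanishes, since otherwise all would. Hence $\prod m_k\le S_n^{-1}$.

On the other hand, $m_k\ge1-\max(\theta_k,\theta_{k+n})$, so (7) gives $\Gamma\ge S_n$. The weighted arithmetic-geometric mean inequality also gives
$$m_k\ge(1-\theta_k)^{\mu_k/2}(1-\theta_{k+n})^{\mu_{k+n}/2}\ge\big[(1-\theta_k)(1-\theta_{k+n})\big]^{\sigma/2},$$
so $G^\sigma\ge S_n$. These conclusions contradict (a) and (b), respectively. $\square$

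**Remark 2.** Suppose corresponding reactions on the two rails have the same tolerance interval. The largest possible $\Gamma$ is then attained by a matched loop. If all matched choices of the rates pass the secant test, no mismatched choice has an unstable positive equilibrium at rest.

Condition (b) allows $\Gamma$ to be arbitrarily large, provided a high gain on one rail is offset by a low gain elsewhere. Its exponent is $1+\pi^2/(2n^2)+O(n^{-4})$, and by Remark 1 no exponent below $1$ is possible.

### 4.3 With inputs, the sharp bound is that of a loop of $2n-1$ stages

**Theorem 2.** *Under Assumption 1, if $\Gamma<S_{2n-1}$, the equilibrium is stable for every constant input $\mathbf r\ne0$. Conversely, for every $n\ge2$ and $\Gamma>S_{2n-1}$, there is a loop with $g_i=\Gamma^{1/n}$ for all $i$, and an input $\mathbf r>0$, whose equilibrium is unstable.*

For even $n$, the number $2n-1$ is the length of the longest lap. For odd $n$ there are two laps of length $2n$. To control them we use the following estimate, proved in Appendix B.

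**Lemma 3.** *If $0<h\le\pi/5$, then $\sigma\le1+\sin^2h$. Moreover, for $\beta\ge0$ and $0\le\psi<\pi/2$,*
$$\frac{e^{T\psi}\cos\psi}{1+\beta\sin^2\psi}\le\sigma^{1/(1+\beta)} .$$

**Proof of Theorem 2: stability.** Put $N=2n-1$, $h=\pi/N$ and $S=S_N=e^{\pi T}\sigma^{-N}$. Define
$$D=\prod_{k=1}^n(1-\theta_k\theta_{k+n}),\qquad \beta_k=\frac{\theta_k\theta_{k+n}}{1-\theta_k\theta_{k+n}} .$$
Let $W(C)$ be the weight of a cycle when the ring edge and the rung into $i$ have weights $\rho_i$ and $\theta_i$. Set $w(C)=1$ for a lap and $w(C)=2$ for the ring.

First apply Lemma 1 to the weights $\rho_i/\hat g_{i-1}$ and $\theta_i$. Their matrix has spectral radius at most $1$, because
$$I_{i+1}\rho_{i+1}/\hat g_i+I_{i+n}\theta_{i+n}\le d_ix_i^*+F_i=I_i .$$
Thus $D\ge\sum W(C)\Gamma^{-w(C)}$. Since $\Gamma<S$,
$$\sum_{C\ \mathrm{long}}\nu_C<1,\qquad \nu_C:=\frac{W(C)}{D\,S^{w(C)}}. \tag{9}$$

Next apply Lemma 1 to the weights in (6), whose matrix has spectral radius at least $1$. Using
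$$1-\theta_k\theta_{k+n}\cos^2\psi_k=(1-\theta_k\theta_{k+n})(1+\beta_k\sin^2\psi_k),$$
we obtain
$$\sum_{C\ \mathrm{long}}\nu_C\,\omega_C\ge1,\qquad \omega_C:=\frac{S^{w(C)}\prod_{e\in C}\cos(\text{angle of }e)}{\prod_k(1+\beta_k\sin^2\psi_k)}. \tag{10}$$
By (1) and Lemma 2, a lap with $L$ edges has $\omega_C\le\sigma^{L-N}$, and the ring has $\omega_C\le\sigma^{2n-2N}\le\sigma^{-2}$. If $n$ is even, every lap has $L\le N$, so (9) and (10) contradict each other.

Let $n$ be odd. Call the two laps that use a rung in every stage *full*. They have $\omega_C\le\sigma$, while all other long cycles have $\omega_C\le\sigma^{-1}$. Let $\nu$ be the sum of $\nu_C$ over the two full laps. Then (9) and (10) require $\sigma\nu+(1-\nu)/\sigma>1$, or $\nu>1/(1+\sigma)$. Some full lap $C$ therefore has
$$\nu_C>\frac1{2(1+\sigma)}. \tag{11}$$

In each stage, $C$ enters at a species $j$ and leaves from $o=j+n$. Taking products over the stages, we have $W(C)=\prod\rho_j\theta_o\le\prod\theta_o$.

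For a second bound, note that $c_ox_o^*\le\hat g_o(1-\theta_o)I_o$ and $\theta_oI_o=\theta_jI_j$. Hence
$$W(C)=\prod\frac{c_ox_o^*\,\theta_o}{I_j}\le\Gamma\prod(1-\theta_o)\theta_j\le SD\prod\theta_j .$$
Multiplying the two bounds gives $\nu_C^2\le S^{-1}\prod\beta_k$. Lemma 3 gives $\sigma<1.35$, so (11) implies
$$\prod_k\beta_k>\frac{S}{22.1}>(n-1)^{-n}. \tag{12}$$
For $n=3$ the last step uses $S_5>2.88$, and for $n\ge5$ it uses $S>1$.

Put $t_k=\beta_k/(1+\beta_k)$. If $\sum t_k<1$, then
$$1-t_k>\sum_{l\ne k}t_l\ge(n-1)\prod_{l\ne k}t_l^{1/(n-1)} ,$$
and multiplying over $k$ contradicts (12). Thus $\sum t_k\ge1$.

Now estimate either full lap again, using (1) on its ring edges and Lemma 3 on its rungs:
$$\omega_C\le Se^{-\pi T}\sigma^{n}\prod_k\sigma^{1-t_k}=\sigma^{1-\sum t_k}\le1 .$$
All long cycles now have $\omega_C\le1$, which again contradicts (9) and (10).

**Proof of Theorem 2: sharpness.** Let $\gamma=\Gamma^{1/n}$ and $c_i=\gamma d_i$. Any positive choice of $d_i$, $y_i=d_ix_i^*$ and $F_i=F_{i+n}$ determines $\mathbf x^*$ and the annihilation rates. It is an equilibrium for the input $r_i=y_i+F_i-\gamma y_{i-1}$. With $a_i=F_i/y_i$ and $\zeta_i=d_i(x_i-x_i^*)$, its linearisation is
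$$\dot\zeta_i/d_i=\gamma\zeta_{i-1}-(1+a_i)\zeta_i-a_{i+n}\zeta_{i+n}.$$

For $k=0,\dots,n-1$, single out the species $o_k=k(n+1)$ of stage $k$, where stage $0$ means stage $n$. For $0<\epsilon<1$, take
$$y_{o_k}=\epsilon^{-k},\qquad y_{o_k+n}=\epsilon\quad(0\le k<n),\qquad F_k=\gamma\epsilon^{1-k}\quad(1\le k\le n).$$
Then $r_i\ge y_i>0$. In each stage, write $\zeta,a,u$ for the deviation, the coefficient and the upstream deviation of the singled-out species. Write $\zeta',a',u'$ for those of its partner.

In stages $1,\dots,n-1$ we have $a\to0$ and $a'\to\infty$ as $\epsilon\to0$. Choose degradation rate $1$ for the singled-out species and $1/a'$ for its partner. The transformed equations are
$$(1+a+s)\zeta+a'\zeta'=\gamma u,\qquad a\zeta+(1+a'+a's)\zeta'=\gamma u' .$$
Their transfer matrix converges to that of
$$\zeta=\frac{\gamma u}{1+s}-\frac{\gamma u'}{(1+s)^2},\qquad\zeta'=0 .$$
In stage $n$, choose both degradation rates equal to $1$. Here $a'\to\infty$ and $a/a'\to0$, and the limit is
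$$\zeta=\frac{\gamma(u-u')}{1+s},\qquad\zeta'=0 .$$
All these transfer matrices are holomorphic in $\Re s>0$ and converge locally uniformly there.

In the limit, only the singled-out species transmit. For $1\le k<n$, species $o_{k-1}$ drives the partner of $o_k$, so each of these stages contributes $-\gamma/(1+s)^2$. Species $o_{n-1}$ drives species $n^2$, which is $o_0$ for even $n$ and its partner for odd $n$. The last stage therefore contributes $(-1)^n\gamma/(1+s)$.

If $\mathbf L_\epsilon(s)$ is the transfer matrix once around the loop, it follows that
$$\det(\mathbf I-\mathbf L_\epsilon(s))\longrightarrow1+\frac{\Gamma}{(1+s)^{2n-1}} .$$
For $\Gamma>S_N$, the limit has the zero $-1+\Gamma^{1/N}e^{\jmath\pi/N}$ in the open right half-plane. By Hurwitz's theorem on zeros of holomorphic limits, the Jacobian has an eigenvalue there for small $\epsilon$. $\square$

The construction explains the number $2n-1$. In all but one stage, a perturbation arrives at a scarce species and reaches its abundant partner through annihilation. With unequal degradation rates, this passage contributes two lags instead of one.

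**Remark 3.** The rail-averaged I/O matrix $\mathbf R_{11}$ of [1] has decay rates $(d_k+d_{k+n})/2$ and couplings of magnitude $(c_k+c_{k+n})/2$. In the loops just constructed, it is cyclic with gain $\Gamma$. For $S_{2n-1}<\Gamma<S_n$, it is Hurwitz by the classical secant condition, and the resting equilibrium is stable by Theorem 1. These two tests together therefore do not certify the network under a constant input.

### 4.4 A single reference already lowers the bound

The sharpness construction uses inputs at every species and unbounded ratios between rates. Losing the classical constant takes only one input and one mismatched species.

**Proposition 2.** *For each $n\ge3$ there is a loop with $g_i=\Gamma^{1/n}$ for all $i$ and $\Gamma<S_n$ whose equilibrium is unstable, although only $r_1$ is nonzero and all degradation rates except $d_{n+1}$ equal $1$.*

**Proof.** Take $\eta_i=1$, $d_{n+1}=\epsilon$, $c_i=\Gamma^{1/n}d_i$ and $r_1=b(1+\Gamma)$. At $\epsilon=0$ there is an equilibrium with
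$$x_k=b\,\Gamma^{(k-1)/n}\ \ (k\le n),\qquad x_{n+1}=\Gamma,\qquad x_i=0\ \ (i>n+1).$$
Its Jacobian is block triangular. The block for $i>n+1$ is Hurwitz, and the other block has characteristic polynomial
$$b\big[(s+1)^n+\Gamma\big]+s(s+1+\Gamma)(s+1)^{n-1}.$$

Take $\Gamma=S_n$ and $s_0=\jmath\tan(\pi/n)$. For large $b$ there is a root
$$s_0-\frac{s_0(s_0+1+\Gamma)}{nb}+O(b^{-2}),$$
whose real part is $\tan^2(\pi/n)/(nb)+O(b^{-2})>0$. Fix such a $b$ and decrease $\Gamma$ slightly.

The Jacobian is nonsingular, so the equilibrium and its instability persist for small $\epsilon>0$. The remaining coordinates become positive, since $x_i=c_{i-1}x_{i-1}/(1+x_{i+n})$ for $i>n+1$. $\square$

## 5 Analysis of example nucleic acid feedback loops

For short loops, the two bounds are as follows.

| $n$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| At rest, $S_n$ | $\infty$ | 8 | 4 | 2.885 | 2.370 |
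| With inputs, $S_{2n-1}$ | 8 | 2.885 | 2.075 | 1.750 | 1.576 |

**Example 1.** Removing the integrator from the PI control example of [1] leaves a four-stage loop, consisting of subtraction, gain, summation and plant. With the nominal rates given there, its gain is $1$. If every rate varies independently by at most a fraction $\delta$, then
$$\Gamma\le\Big(\frac{1+\delta}{1-\delta}\Big)^4 .$$
Proposition 1 and Theorem 1 certify asymptotic stability at rest for $\delta\le17\%$. Theorem 2 certifies local stability under every nonzero constant input for $\delta\le9\%$. Neither calculation needs the equilibrium or the annihilation rates.

**Example 2.** The two-state loop in [1] is the case $n=2$. By Theorem 1, no choice of positive rates destabilises its positive equilibrium at rest. Now take
$$\mathbf d=(10,1,10,10),\quad \mathbf c=5\mathbf d,\quad \eta_1=125000,\quad\eta_2=1,\quad \mathbf r=(2,\,1,\,495.2,\,109).$$
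Here $\Gamma=25$, and the only mismatch is that one species has tenfold slower catalysis and degradation. The equilibrium is $\mathbf x^*=(0.2,\,1,\,0.02,\,10)$. Its characteristic polynomial $s^4+a_3s^3+a_2s^2+a_1s+a_0$ has
$$a_3=27542,\quad a_2=880651,\quad a_1=21632170,\quad a_0=793288600 .$$
Since $a_1a_2<1.91\times10^{13}$ and $a_0a_3>2.18\times10^{13}$, the Routh–Hurwitz criterion shows that this equilibrium is unstable.

## 6 Conclusions

For cyclic dual-rail networks in which every species degrades, local stability can be certified from the ratios of catalysis to degradation rates alone. At rest, the classical secant bound survives arbitrary mismatch. With arbitrary constant inputs, the sharp bound is that of a loop with $2n-1$ stages. A robustness analysis at the resting equilibrium can therefore miss instabilities that appear during operation.

These results concern local stability of the mass action CRN. They do not establish global convergence to the positive equilibrium, and they do not cover ideal integrators or fuel depletion. Two finer questions also remain open. For $n\ge3$, we have not determined whether $G<S_n$ alone suffices at rest. If inputs enter only the first stage and $n\ge3$, we have shown that the sharp bound lies in $[S_{2n-1},S_n)$, but have not found its value.

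## Appendix A: Stability at rest for two and three stages

We complete the proof of Theorem 1(a). Set $u_k=\max(\theta_k,\theta_{k+n})$ if $\langle\xi_k,\xi_{k+n}\rangle<0$, and $u_k=0$ otherwise. By (5), for each $i$ in stage $k$,
$$|\xi_i|^2+u_k\langle\xi_i,\xi_{i+n}\rangle\le\langle\xi_{i-1},\xi_i\rangle. \tag{13}$$
Some $u_k$ is positive. Otherwise $|\xi_i|\le\cos\alpha_i|\xi_{i-1}|$ for all $i$, which forces every $\alpha_i=0$ and contradicts Lemma 2. Increasing a positive $u_k$ preserves (13).

In this appendix, write $p_k=\xi_k-\xi_{k+n}$ and $q_k=\xi_k+\xi_{k+n}$, so that $p_0=-p_n$ and $q_0=q_n$. Adding (13) over a stage gives
$$(1-u_k)|p_k|^2+(1+u_k)|q_k|^2\le\langle p_{k-1},p_k\rangle+\langle q_{k-1},q_k\rangle. \tag{14}$$

**Two stages.** In the sum of (14), the $p$ terms on the right cancel, and $2\langle q_1,q_2\rangle\le|q_1|^2+|q_2|^2$. Hence $p_1=p_2=0$. This makes both $u_k$ zero, a contradiction.

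**Three stages.** By (7), $P:=\prod(1-u_k)>1/8$. Number the stages cyclically so that $u_1$ is largest. Increase $u_1$, if necessary, until $1/8<P\le5/36$. We distinguish two cases.

*Case 1: $\sum u_k\ge1$.* Put $m_k=1-u_k$ and $m=P^{1/3}>1/2$. Choose positive $\lambda_k$, periodic in $k$, with $\lambda_k/\lambda_{k-1}=m/m_k$. Replace $(p_k,q_k)$ by $\lambda_k(p_k,q_k)$ in (14), divide by $\lambda_k\lambda_{k-1}$, and sum. This gives
$$mE\le\sum_k\big(\langle p_{k-1},p_k\rangle+\langle q_{k-1},q_k\rangle\big),\qquad E=\sum_k\Big(|p_k|^2+\frac{2-m_k}{m_k}|q_k|^2\Big)>0 .$$
The right side of the inequality equals
$$\tfrac12\Big(\sum|p_k|^2-|p_1-p_2+p_3|^2+\Big|\sum q_k\Big|^2-\sum|q_k|^2\Big).$$
Since $\sum m_k\le2$, the Cauchy–Schwarz inequality gives $|\sum q_k|^2\le2\sum|q_k|^2/m_k$. The right side is thus at most $E/2$, contradicting $m>1/2$.

*Case 2: $\sum u_k<1$.* Here
$$u_1(1-u_1)<(1-u_1)(1-u_2-u_3)\le P\le5/36 .$$
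Also $(1-u_1)^3\le5/36$, so $u_1>1/6$. It follows that
$$u_1>5/6,\qquad u_2+u_3<1/6. \tag{15}$$

Write $\kappa_k=\cos\psi_k$, $\Pi=\prod_{i=1}^6\cos\alpha_i$ and $\Delta=1/64-\Pi$. For an odd set $K$, let $A_K$ and $A_K'$ be the products of $\cos\alpha_i$ on its two laps. Then $A_KA'_K=\Pi$. Put $H_K=A_K+A_K'$, and write $H_k$ when $K=\{k\}$. Lemma 1 applied to (13) gives
$$\prod_k(1-u_k^2\kappa_k^2)\le\Pi+\sum_ku_k\kappa_kH_k+u_1u_2u_3H_{\{1,2,3\}}. \tag{16}$$
We claim that $\Delta\ge0$ and that
$$H_K\le\tfrac14+48\Delta,\qquad \kappa_kH_k\le\tfrac14+4\Delta,\qquad \kappa_kH_k\le\tfrac14+\tfrac18(1-\kappa_k^2). \tag{17}$$

Let $\delta\ge0$ be the amount, if any, by which the smaller of the two laps' sums of $\alpha_i$ falls short of $\pi$. By Lemma 2, the two sums are at least $\pi-\delta$ and $\pi+\delta$, and $\delta\le\psi_k$ when $K=\{k\}$.

If $\delta\ge\pi/2$, one of the three angles in the larger sum is infinite. Then $\Pi=0$ and $H_K\le1=\frac14+48\Delta$. If also $K=\{k\}$, then $\kappa_k=0$. So (17) holds in this case.

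If $\delta<\pi/2$, log-concavity of the cosine bounds the two products by $\cos^3((\pi\mp\delta)/3)$. With $z=4\sin^2(\delta/3)\in[0,1)$, we have $\cos\delta=(1-z)\cos(\delta/3)$ and
$$64\Pi\le(1-z)^3,\qquad H_K\le\tfrac34\cos\tfrac\delta3-\tfrac12\cos\delta=\tfrac14(1+2z)\cos\tfrac\delta3 .$$
In particular, $0\le z\le64\Delta$, which proves the first bound.

For $K=\{k\}$ we have $\kappa_k\le\cos\delta$, so
$$4\kappa_kH_k\le\big(1-\tfrac z4\big)(1-z)(1+2z)=1+\tfrac34z-\tfrac94z^2+\tfrac12z^3\le1+\tfrac14\big(1-(1-z)^3\big)\le1+16\Delta .$$
This is the second bound. The third follows from
$$\kappa_kH_k\le\kappa_k\big(\tfrac34-\tfrac12\kappa_k\big)=\tfrac14+\tfrac18(1-\kappa_k^2)-\tfrac38(1-\kappa_k)^2 .$$

In (16), use the third bound for stage 1, the second for stages 2 and 3, and the first for the last term. By (15),
$$4(u_2+u_3)+48u_1u_2u_3\le\tfrac23+\tfrac13=1,$$
so the terms in $\Delta$ are absorbed by $\Pi=1/64-\Delta$. Also by (15), the left side of (16) is at least $\prod(1-u_k^2)+\frac18(1-\kappa_1^2)$. Hence
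$$\prod_k(1-u_k^2)\le\tfrac1{64}+\tfrac14(u_1+u_2+u_3+u_1u_2u_3).$$
With $Q=\prod(1+u_k)$, this reads $PQ\le\frac1{64}+\frac18(Q-P)$, or
$$\big(P-\tfrac18\big)\big(Q+\tfrac18\big)\le0 .$$
This contradicts $P>1/8$. $\square$

## Appendix B: Proof of Lemma 3

Let $y=\sin^2h$, so that $y<2/5$. Then
$$\log\sigma=\int_0^hx\sec^2x\,dx\le\tfrac12\tan^2h=\frac{y}{2(1-y)}\le\frac{2y}{2+y}\le\log(1+y),$$
which is the first claim.

The quotient in the second claim decreases for $\psi\ge h$, so we may take $\psi=vh$ with $0\le v\le1$. The function
$$E(\psi)=\log\sigma-T\psi-\log\cos\psi$$
satisfies $E(h)=E'(h)=0$, and $E''=\sec^2\psi$ is increasing. Taylor's formula shows that $E(\psi)/(h-\psi)^2$ increases on $[0,h)$. Thus $E(vh)\ge(1-v)^2\log\sigma$, or
$$e^{T\psi}\cos\psi\le\sigma^{2v-v^2}.$$
Concavity of the sine, the first claim and Bernoulli's inequality give
$$1+\beta\sin^2\psi\ge1+\beta v^2(\sigma-1)\ge\sigma^{\min(1,\beta v^2)} .$$
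The result follows because $2v-v^2-\min(1,\beta v^2)\le1/(1+\beta)$. $\square$
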